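# TRUE AND SYMMETRIZED RELAXATION OF THE PLANAR ISING MODEL: A BOUNDARY OBSTRUCTION TO NONREVERSIBLE ACCELERATION

Claude

*Autonomous unpublished manuscript*

> Consider the homogeneous Ising model in a square, with nonzero coupling, any uniform field, and each side either fixed or free. We prove that every finite range dynamics with bounded rates which preserves this measure satisfies a sector bound, relative to the Glauber Dirichlet form, uniformly in the size of the square. If all flip rates are also bounded below, its $L^2$ relaxation time, asymptotic variances and stationary mean hitting times equal those of Glauber dynamics up to constant factors. This includes the critical point. The boundary is essential: on the critical torus, a nearest neighbor dynamics reduces the asymptotic variance of some observable by a power of the side length.

## 1. Introduction

A Markov chain that samples a Gibbs measure need not be reversible, and giving up reversibility can make it much faster; see Diaconis, Holmes and Neal (2000) and Eberle and Lörler (2026). Deuschel and Mazza (1994) found a limit to this effect. For Freidlin–Wentzell rates on a fixed finite set, the spectral gaps of $L$ and of $\tilde L=(L+L^*)/2$ are logarithmically equivalent as the temperature vanishes. Two of their motivating examples, Glauber dynamics and the Gibbs samplers of image processing, live on a large grid, and their theorem gives no control as the grid grows. We treat this second limit for the planar Ising model.

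Renormalization group arguments predict that breaking detailed balance locally does not cure critical slowing down [Grinstein, Jayaprakash and He (1985), Täuber, Akkineni and Santos (2002)]. The rigorous lower bounds of Lubetzky and Sly (2012) and Masaoka, Soejima and Watanabe (2025) assume reversibility. The plane is a delicate case, because its zero field Ising measure is preserved by dynamics with a preferred direction [Künsch (1984), Godrèche (2013)].

Let $\pi$ be the Ising measure in a square of side $n$, with coupling $J\neq0$, field $h$, and each side fixed or free. Let $\mathcal D$ and $C_0$ be the Dirichlet form and spectral gap of Glauber dynamics. Let $L$ be any generator of range $r$, with bounded rates, such that $\pi L=0$. It may update several spins at once and needs no symmetry. Our main result, Theorem 2.2.1, is

$$|\langle f,Lg\rangle|\le K\,\mathcal D(f)^{1/2}\mathcal D(g)^{1/2},\qquad K=K(J,h,r).\tag{1.1}$$

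Suppose in addition that every spin flips at rate at least $\varepsilon$. Then, with constants independent of $n$,

$$t_{\rm rel}(L)\asymp t_{\rm rel}(\tilde L)\asymp 1/C_0.\tag{1.2}$$

Thus all these dynamics have the dynamic critical exponent of Glauber dynamics, when it is defined by the $L^2$ relaxation time. The comparison extends to time dependent generators with the same $\pi$, to asymptotic variances and to mean hitting times. For the true spectral gap we prove less. The gap of $\tilde L+\theta(L-\tilde L)$ is within a factor $O(\log n)$ of $C_0$ for almost every $\theta\in[-1,1]$, but we do not control a prescribed $\theta$.

Inequality (1.1) is false with periodic boundary conditions. Theorem 7.1.2 shows that on the critical torus a dynamics of Künsch's type beats Glauber dynamics by a factor of at least $cn^{1/20}$ on some observable. We do not decide whether (1.2) survives there.

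Varadhan (1995) obtained sector bounds from decompositions into bounded cycles. Here no decomposition is given, and we show that the obstruction to finding one is a local conserved quantity of the transfer matrix. Gioia, Moudgalya and Motrunich (2025) study a related obstruction for parent Hamiltonians. We analyze conserved quantities through their widest terms, an idea of Shiraishi (2019) that Chiba (2024) applied to the quantum Ising chain. For recent work on nonintegrability of classical Ising models, see Tian (2026) and arXiv:2612.32158.

For $h\ne0$ we show that there is no such quantity. For $h=0$ there are infinitely many. The main step is to show that the four sides of the square together exclude all of them.

Section 2 states the sector bound. Section 3 attaches a conserved quantity to each dynamics, Section 4 analyzes such quantities, and Section 5 proves the boundary obstruction. Section 6 derives the spectral estimates and Section 7 treats the torus. The Appendix handles the layer along the boundary.

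## 2. Finite range dynamics

**2.1. Preliminaries.** Let $\Lambda=\{1,\dots,n\}^2$ and $\Omega=\{-1,1\}^\Lambda$. Fix $J\ne0$ and $h\in\mathbb R$, and set

$$\pi(\sigma)\propto\exp\Big(J\sum_{\{x,y\}\subset\Lambda,\ x\sim y}\sigma_x\sigma_y+h\sum_{x}\sigma_x+J\sum_{x\in\Lambda,\ y\notin\Lambda,\ x\sim y}\sigma_x\tau_y\Big).$$

Each side is either *fixed*, with arbitrary $\tau_y\in\{-1,1\}$, or *free*, with $\tau_y=0$ along it. Inner products, norms and adjoints refer to $L^2(\pi)$.

Let $B(x,\ell)$ be the set of sites of $\Lambda$ within sup-distance $\ell$ of $x$. Let $E_A$ be conditional expectation given the spins outside $A$. Glauber dynamics is $L_0=\sum_x(E_{\{x\}}-1)$, with Dirichlet form $\mathcal D(f)=\sum_x\|f-E_{\{x\}}f\|^2$ and gap $C_0$.

**2.1.1. DEFINITION.** The family $\mathscr L_r$ consists of the generators $L=\sum_{x\in\Lambda}L_x$ with $\pi L=0$, where each $L_x$ is a Markov generator of total jump rate at most 1 that reads and changes only the spins in $B(x,r)$.

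The individual $L_x$ need not preserve $\pi$. For a simple nonreversible example, permute the configurations of each small block cyclically, at a rate inversely proportional to the conditional probability of the current one.

Throughout, $K$ denotes constants that depend only on $J,h,r$ and may grow from line to line. A function is *local at $x$* if it is bounded by $K$ and depends only on $B(x,K)$. It is *null* if moreover $E_{B(x,K)}f=0$. A statement holds *in the bulk* if it holds at all sites farther than $K$ from the sides.

**2.2. The sector bound.**

**2.2.1. THEOREM.** *There is $K=K(J,h,r)$ such that (1.1) holds for all $n$, all boundary conditions as above, all $L\in\mathscr L_r$ and all real $f,g$.*

Set $\phi_x=L_x^*1$. This function is bounded by $K$, depends only on $B(x,r+1)$, and satisfies

$$E_{B(x,r)}\phi_x=0,\qquad \sum_x\phi_x=0.\tag{2.2.2}$$

The Appendix deduces the theorem from the next statement, which we prove in Sections 3–5.

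**2.2.3. PROPOSITION.** *Let $n\ge K$ and let $(\phi_x)$ have these properties. There are functions $j_{xy}=-j_{yx}$, indexed by neighbors in $\Lambda$ and local at $x$, such that $\phi_x=\sum_{y\sim x}j_{xy}$ for all $x$, and $j_{xy}$ is null in the bulk.*

## 3. From stationarity to a conservation law

**3.1. Transfer matrices.** Write $x=(v,t)$ and let $\sigma(t)$ be the configuration of row $t$. On one spin, let $Z=\operatorname{diag}(1,-1)$, let $X$ be the flip, and put $u=e^J+e^{-J}X$. Let $U=u^{\otimes n}$. Let $D_t$ be the diagonal matrix of Boltzmann weights within row $t$, including the field and the two lateral boundary terms. Then $T_t=D_tU$ is invertible, and

$$\pi(\sigma)\propto \mathbf b^-(\sigma(1))\prod_{t<n}T_t(\sigma(t),\sigma(t+1))\ (D_n\mathbf b^+)(\sigma(n)).$$

Here $\mathbf b^\pm=U(\tau,\cdot)$ on a fixed side and $\mathbf b^\pm=\mathbf 1$ on a free side.

For $f:\Omega\to\mathbb R$, let $\hat f(\xi,\eta)$ be the sum of $f(\sigma)\prod_{t<n}T_t(\sigma(t),\sigma(t+1))$ over all $\sigma$ with $\sigma(1)=\xi$ and $\sigma(n)=\eta$. Define

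$$\Theta_tf=(T_1\cdots T_{t-1})^{-1}\,\hat f\,(T_t\cdots T_{n-1})^{-1}.$$

**3.1.1. LEMMA.**

(i) *$\Theta_{t+1}f=T_t^{-1}(\Theta_tf)T_t$. If $f$ depends only on row $t$, then $\Theta_tf$ is the diagonal matrix $f$. If $f$ depends on rows $\le s$ and $g$ on rows $\ge s$, then $\Theta_t(fg)=\Theta_tf\,\Theta_tg$.*

(ii) *$\Theta_tf=0$ if and only if $f$ has mean zero given rows $1$ and $n$.*

(iii) *If $f$ is local at $(v,t)$, then $\Theta_tf$ has norm at most $K$ and acts within distance $K$ of $v$.*

(iv) *If $f$ is local at a site of the bulk and $\Theta_tf=0$, then $f$ is null.*

(v) *For $t<n$, every real matrix $O$ as in* (iii) *equals $\Theta_tf$ for some $f$ local at $(v,t)$.*

PROOF. Parts (i) and (ii) follow from the definition.

Let $f$ depend on $B((v,t),\ell)$ and expand it in monomials. By (i), each monomial gives an ordered product of diagonal matrices, each conjugated by at most $\ell$ transfer matrices or their inverses. A conjugation involves only the factors that touch the current support, and enlarges that support by at most one site at each end. This proves (iii).

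The same computation gives the same matrix for the Ising model in $B((v,t),2\ell+1)$ with any fixed boundary condition. Part (ii), applied in that square, proves (iv).

For (v), take $f=(OT_t)(\sigma(t),\sigma(t+1))/T_t(\sigma(t),\sigma(t+1))$. □

**3.2. The flux through a row.** Expand $\phi_x=\sum_G a_x(G)\sigma_G$, where $\sigma_G=\prod_{y\in G}\sigma_y$. For $G\neq\emptyset$, the numbers $a_x(G)$ sum to zero and vanish unless $G\subset B(x,r+1)$. They are therefore the divergence of a bounded flow on the bonds near $G$. Multiply this flow by $\sigma_G-\pi(\sigma_G)$ and sum over $G$. Since $\pi(\phi_x)=0$, we obtain local functions with

$$\phi_x=\sum_{y\sim x}j_{xy},\qquad j_{xy}=-j_{yx},\qquad \pi(j_{xy})=0.\tag{3.2.1}$$

They need not be null. Write $j^1_{v,t}$ and $j^2_{v,t}$ for the currents from $(v,t)$ to $(v+1,t)$ and to $(v,t+1)$. Put

$$\Phi_s=\sum_{x_2\le s}\phi_x=-\sum_{x_2>s}\phi_x=\sum_vj^2_{v,s}.$$

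By (2.2.2) and Lemma 3.1.1(ii), the matrix $Q^\Lambda_t=\Theta_t\Phi_s$ is the same for all $s\in[r+1,n-r-1]$. Taking $s$ close to $t$ shows that it is a sum of matrices acting on intervals of length at most $R=R(r)$. Moreover,

$$Q^\Lambda_{t+1}=T_t^{-1}Q^\Lambda_tT_t,\tag{3.2.2}$$

which we also use to define $Q^\Lambda_{n+1}$. The function $\Phi_s$ has mean zero given row $n$ alone, and also given row $1$ alone. Hence

$$(\mathbf b^-)^{\mathsf T}Q^\Lambda_1=0,\qquad Q^\Lambda_nD_n\mathbf b^+=0.\tag{3.2.3}$$

Finally, let $o=(v_0,t_0)$ be a central site and set $f_o=\sigma_o\sum_{x\in B(o,r)}\phi_x$. For $x\notin B(o,r)$ we have $E_{B(x,r)}(\sigma_o\phi_x)=0$. Therefore

$$\Theta_{t_0}f_o=\Theta_{t_0}\big(\sigma_o\Phi_{n-r-1}-\Phi_{r+1}\sigma_o\big)=[Z_{v_0},Q^\Lambda_{t_0}].\tag{3.2.4}$$

The definition of $f_o$ treats rows and columns alike. This will let us combine the four sides.

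## 4. Charges

**4.1. The widest terms.** We now work on the line $\mathbb Z$. For finite sets $F,G$, not both empty, the *string* $Z_GX_F$ has support $F\cup G$ and *flips* $F$. Its *width* is the diameter of its support.

Conjugation by $U$, or by the homogeneous row weight $D$, is well defined on each string. Conjugation by $U$ preserves supports. With $\gamma=1/\sinh 2J$,

$$Z':=u^{-1}Zu=(\coth 2J)Z+\gamma ZX,\qquad uZu^{-1}=(\coth 2J)Z-\gamma ZX.$$

**4.1.1. DEFINITION.** A *charge* is a sequence $(Q_t)_{t\in\mathbb Z}$ of formal complex combinations of strings of width at most $R$, such that

$$Q_{t+1}=U^{-1}Q_t'U,\qquad\text{where } Q_t'=D^{-1}Q_tD.$$

No growth condition is imposed.

For a nonzero charge, let $w$ be the largest width that occurs and put $k=w-1$. Let $W=D_IU_I$ be the transfer matrix of an interval $I$ of $w$ sites with free ends.

**4.1.2. LEMMA.** *We have $w\ge1$. The strings of $Q_t$ whose supports have endpoints $a$ and $a+w$ sum to*

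$$Z\otimes M_{t,a}\otimes Z'+Z'\otimes\bar M_{t,a}\otimes Z,\tag{4.1.3}$$

*where $M_{t,a}$ and $\bar M_{t,a}$ act on $k$ sites. If $k\ge1$, then $M_{t,a}$ anticommutes with $Z$ at its first site. Moreover,*

$$(M_{t,a}\otimes X)\,W=W\,(X\otimes M_{t+1,a+1}).\tag{4.1.4}$$

*The mirror images of these statements hold for $\bar M$.*

PROOF. Let $\xi^F$ be $\xi$ flipped on $F$. Write $Q_t=\sum_Fo_FX_F$, where $o_F(\xi)=Q_t(\xi,\xi^F)$ is viewed as a diagonal matrix. Define $o_F'$ from $Q'_t$ in the same way. If $F\neq\emptyset$ has endpoints $\alpha\le\beta$, then

$$o_F'=o_F\;e^{-2J\xi_{\alpha-1}\xi_\alpha}\;d_F\;e^{-2J\xi_\beta\xi_{\beta+1}},$$

where $d_F>0$ depends only on the spins in $[\alpha,\beta]$. No string of $Q_t$ or $Q'_t$ is wider than $w$. There are three cases.

(a) If $\beta-\alpha=w$, neither $o_F$ nor $o_F'$ depends on $\xi_{\beta+1}$, but the factor relating them does. Both vanish.

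(b) If $\beta-\alpha\le w-2$, the same argument applies to the parts of $o_F$ and $o_F'$ that are odd in $\xi_{\beta-w}$. These parts vanish, and so do the parts odd in $\xi_{\alpha+w}$.

(c) If $\beta-\alpha=w-1$, fix the spins in $[\alpha,\beta]$. Both $o_F$ and $o'_F$ lie in the span of $1,\xi_{\alpha-1},\xi_{\beta+1}$. This imposes one nontrivial linear condition on $o_F$. Hence

$$o_F=\kappa_Fe^{2J\xi_{\alpha-1}\xi_\alpha}+\bar\kappa_Fe^{2J\xi_\beta\xi_{\beta+1}},\qquad o_F'=d_F\big(\kappa_Fe^{-2J\xi_\beta\xi_{\beta+1}}+\bar\kappa_Fe^{-2J\xi_{\alpha-1}\xi_\alpha}\big),$$

where $\kappa_F$ and $\bar\kappa_F$ depend only on $[\alpha,\beta]$.

If $w=0$, then (a) makes every $Q_t$ and $Q_t'$ diagonal. This is impossible, since $Z'$ is not diagonal.

So let $w\ge1$, and expand the two end factors of a widest term in the basis $Z,Z',X$ of traceless matrices. By (a) for $Q_t$, one end factor is $Z$. By (a) for $Q'_{t-1}$, one is $Z'$. This gives (4.1.3).

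Put $b=a+w$ and $I=[a+1,b]$. Let $\Gamma=\sum\kappa_FX_F$, summed over the sets $F$ with endpoints $a+1$ and $b$. By (a)–(c), the terms of (4.1.3) that flip $b$ sum to $\gamma^{-1}Z_aZ_{a+1}\Gamma$. Thus

$$\Gamma=\gamma^2Z_{a+1}Z_b\,(M_{t,a}\otimes X).\tag{4.1.5}$$

Since $\Gamma$ flips $a+1$, the anticommutation follows.

Likewise, the strings of $Q_t'$ with endpoints $a+1$ and $b+1$ that flip $a+1$ sum to $-\gamma^{-1}Z_bZ_{b+1}D_I^{-1}\Gamma D_I$. Comparison with $Q'_t=UQ_{t+1}U^{-1}$ gives

$$D_I^{-1}\Gamma D_I=\gamma^2Z_{a+1}Z_b\,U_I(X\otimes M_{t+1,a+1})U_I^{-1}.$$

Together with (4.1.5), this is (4.1.4). □

**4.1.6. LEMMA.** *Let $(M_t)_{t\in\mathbb Z}$ satisfy $(M_t\otimes X)W=W(X\otimes M_{t+1})$ and the anticommutation condition of Lemma 4.1.2. If $h\ne0$, then $M_t=0$. If $h=0$, then $M_t=cX^{\otimes k}$ with $c$ independent of $t$.*

PROOF. Each term determines the sequence. These sequences therefore form a finite dimensional space, on which the shift is invertible. An eigenvector gives $M\neq0$ and $\omega\ne0$ with

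$$(M\otimes X)W=\omega W(X\otimes M).$$

We first show that $M$ is invertible. We may assume $k\ge1$. The kernel $V$ of $M$ is invariant under $Z$ at the first site, and $W(\mathbb C^2\otimes V)=V\otimes\mathbb C^2$. On a long ring, let $V_a$ be $V$ on the sites $a+1,\dots,a+k$, tensored with the full space elsewhere.

Factor the transfer matrix of the ring as $T=DU=D_{\rm rest}WU_{\rm rest}$, with $W$ acting on $[a+1,a+k+1]$. Then $U_{\rm rest}$ preserves $V_{a+1}$ and $D_{\rm rest}$ preserves $V_a$. So $TV_{a+1}=V_a$. If $S$ is the rotation with $SV_a=V_{a+1}$, then $ST$ preserves $V_{a+1}$.

For the inner product with weight $D^{-1}$, the matrix $T$ is self-adjoint and $S$ is unitary, and they commute. So $ST$ is normal, and its adjoint $S^{-1}T$ also preserves $V_{a+1}$. This says $V_{a-1}=V_{a+1}$, whence $V_0=V_{2k}$. The two supports are disjoint, so this subspace is invariant under all matrices. Since $M\ne0$, we get $V=0$.

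For spins $\alpha,\beta$, define $W[\alpha,\beta](\xi,\eta)=W((\xi,\alpha),(\beta,\eta))$. The equation reads $MW[\alpha,\beta]=\omega W[-\alpha,-\beta]M$. Hence

$$\operatorname{tr}W[\alpha,\beta]=\omega\operatorname{tr}W[-\alpha,-\beta].$$

Summing over $\alpha,\beta$ gives $\omega=1$. On the other hand,

$$\sum_\beta\operatorname{tr}W[\alpha,\beta]=2\cosh J\sum_{\zeta:\ \zeta_w=\alpha}\exp\Big(2J\sum_{i<w}\zeta_i\zeta_{i+1}+h\sum_{i\le w}\zeta_i\Big).$$

So the last spin of this Ising chain has mean zero. That mean is $\tanh h_w$, where $h_1=h$ and $h_{i+1}=h+\operatorname{artanh}(\tanh2J\tanh h_i)$. If $h>0$, induction gives $h_i\geq h$ for $J>0$, and $0<h_i\le h$ for $J<0$. The case $h<0$ is symmetric. Thus there is no eigenvector when $h\ne0$.

If $h=0$, then $W$ commutes with $X^{\otimes w}$, so $X^{\otimes k}$ solves the equation. For a suitable $c$, the solution $M-cX^{\otimes k}$ is singular, hence zero. If the space of sequences had dimension above one, it would contain a sequence with $M_{t+1}-M_t=X^{\otimes k}$. This is impossible, because the recursion conserves $\operatorname{tr}(M_tX^{\otimes k})$. □

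**4.1.7. COROLLARY.** *If $h\ne0$, every charge is zero. If $h=0$, a nonzero charge has $M_{t,a}=p(a-t)X^{\otimes k}$ and $\bar M_{t,a}=\bar p(a+t)X^{\otimes k}$, for functions $p,\bar p$ that are not both zero. With $b=a+w$ and $I=[a+1,b]$,*

$$Q_t(\xi,\xi^I)=\gamma^2\xi_{a+1}\xi_b\big[p(a-t)e^{2J\xi_a\xi_{a+1}}+\bar p(a+1+t)e^{2J\xi_b\xi_{b+1}}\big].\tag{4.1.8}$$

PROOF. Apply Lemma 4.1.6 along each diagonal. The formula follows from case (c), equation (4.1.5) and its mirror image. □

**4.2. Zero field.** Let $h=0$. For $w\ge1$, consider the classical conserved quantities [see Grady (1982)]

$$\mathcal I_w=\gamma\sum_a\big(Z\otimes X^{\otimes(w-1)}\otimes ZX-ZX\otimes X^{\otimes(w-1)}\otimes Z\big)_{[a,a+w]}.$$

The operator $\mathcal I_w$ flips an interval of $w$ sites only when its two end bonds have opposite signs, so it commutes with $D$. It commutes with $U$ because conjugation by $u$ has determinant one on the span of $Z$ and $ZX$. Thus it is a charge, with $p=1$ and $\bar p=-1$. It changes sign under mirror reflection and under transposition.

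We use the fermions of Kaufman (1949),

$$\psi_v=\Big(\prod_{v'<v}X_{v'}\Big)Z_v,\qquad \chi_v=\psi_vX_v.$$

On $\mathbb Z$ we treat them as anticommuting symbols, with $\psi_v^2=1$ and $\chi_v^2=-1$. The product of two distinct ones is a string, up to sign. Let $\mathsf x$ exchange $\psi_v$ with $\chi_v$, and let $\mathsf z$ exchange $\chi_v$ with $\psi_{v+1}$. On the span of the fermions,

$$U^{-1}(\cdot)U=\coth2J+\gamma\,\mathsf x,\qquad D^{-1}(\cdot)D=\cosh2J-(\sinh2J)\,\mathsf z.\tag{4.2.1}$$

**4.2.2. LEMMA.** *Let $h=0$. If a nonzero charge is an eigenvector of the translations in $v$ and in $t$, then both eigenvalues are 1.*

PROOF. By (4.2.1), the evolution preserves the span of the strings that are quadratic in the fermions. It also preserves the normalized trace form $\operatorname{tr}(O_1O_2)$, so it preserves the span of the remaining strings. The nonquadratic part of a charge is therefore a charge. By Corollary 4.1.7, the widest terms of any nonzero charge are quadratic. So the nonquadratic part is zero.

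Identify the span of the fermions with $\mathbb C[y,y^{-1}]^2$, translation being multiplication by $y$. By (4.2.1), one time step is a matrix $\mathsf t(y)$ with determinant $1$ and trace $A-y-y^{-1}$, where $A=2\cosh2J\coth2J\ne0$.

Because $Q_0$ is an eigenvector of translation, the commutator with $Q_0$ has the form $f(y)\mapsto q(y)f(zy)$ for a nonzero Laurent polynomial matrix $q$. The evolution gives

$$\mathsf t(y)q(y)=\omega\,q(y)\mathsf t(zy).$$

Here $z$ and $\omega$ are the two eigenvalues, up to inversion. Thus $\mathsf t(y)$ and $\omega\mathsf t(zy)$ share an eigenvalue for all but finitely many $y$.

Put $P(y,\lambda)=\lambda+\lambda^{-1}+y+y^{-1}-A$. Then $P(y,\lambda)$ and $P(zy,\lambda/\omega)$ have infinitely many common zeros. The discriminant $(y+y^{-1}-A)^2-4$ has a simple zero, so $P$ is irreducible. The two Laurent polynomials are therefore proportional. Their constant terms agree, so $z=\omega=1$. □

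**4.3. Return to the square.**

**4.3.1. LEMMA.** *There is $m\le K$ such that, in any charge, the coefficient in $Q_t$ of the translate by $a$ of a given string is a polynomial of degree less than $m$ in each of $a$ and $t$. Moreover, there is a charge $Q$ such that $Q_t$ and $Q_t^\Lambda$, for $1\le t\le n+1$, have the same coefficients on all strings farther than $K$ from both ends of the row.*

PROOF. Let $\mathcal R=\mathbb C[z^{\pm1},\omega^{\pm1}]$ act by translations. The finitely supported linear forms in the coefficients make up a free $\mathcal R$-module of finite rank. The equations of Definition 4.1.1 span a submodule. Let $\mathcal N$ be the quotient. Charges are exactly the linear functionals on $\mathcal N$.

If $h\neq0$, Corollary 4.1.7 gives $\mathcal N=0$, and we take $m=0$.

Let $h=0$. If a maximal ideal $\mathfrak m$ contains the annihilator of $\mathcal N$, then $\mathcal N/\mathfrak m\mathcal N\ne0$ by Nakayama's lemma. This yields a charge as in Lemma 4.2.2, so $\mathfrak m=(z-1,\omega-1)$. By the Nullstellensatz, $(z-1)^m$ and $(\omega-1)^m$ annihilate $\mathcal N$ for some $m$. This proves the first assertion.

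In both cases, the $m$th differences of each coefficient are finite linear combinations of the equations. By (3.2.2), $Q^\Lambda$ satisfies these equations in the bulk, so its coefficients are polynomials there. Their extension to $\mathbb Z^2$ is a charge $Q$, since the defect in each equation is a polynomial of bounded degree that vanishes on a large square.

The remaining rows are reached by at most $K$ applications of (3.2.2), forward or backward. Each application shrinks the interval of agreement by at most $K$. □

**4.3.2. REMARK.** For $h=0$, the constant in Theorem 2.2.1 is uniform over $J$ in compact subsets of $\mathbb R\setminus\{0\}$. Only Lemma 4.3.1 needs comment. That the $m$th differences are combinations of the equations within distance $\ell$ is an equality of ranks, for matrices rational in $e^{2J}$. So it holds for finitely many $J$ or for all but finitely many. By countability, the latter occurs for some pair $(m,\ell)$. A larger pair covers the exceptions.

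## 5. The boundary obstruction

**5.1. Vanishing of the charge.** Let $Q$ be the charge of Lemma 4.3.1.

**5.1.1. LEMMA.** *If $h=0$, then $Q_t=\sum_wc_w\mathcal I_w$ for some constants $c_w$.*

PROOF. Let $\Delta$ be the middle third of the row. By (3.2.3), $Q$ satisfies the following conditions for every nonempty $F\subset\Delta$.

- If the bottom is fixed, $Q_0(\tau,\tau^F)=0$. If it is free, $\prod_{v\in F}\eta_v$ has coefficient zero in $\sum_\xi Q_1(\xi,\eta)$.
- If the top is fixed, $Q_{n+1}(\tau^F,\tau)=0$. If it is free, $\prod_{v\in F}\xi_v$ has coefficient zero in $\sum_\eta Q_{n+1}(\xi,\eta)$.

Each condition involves only strings whose support contains $F$, which is why it passes from $Q^\Lambda$ to $Q$. For the first we also used that $UQ_1U^{-1}=Q_0'$ has the same vanishing entries as $Q_0$. We show, by induction on the width $w$, that every charge satisfying these conditions has the stated form.

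Suppose the bottom is fixed, and put $s_a=\tau_a\tau_{a+1}$. By (4.1.8),

$$p(a)e^{2Js_a}+\bar p(a+1)e^{2Js_{a+w}}=0\qquad\text{whenever }[a+1,a+w]\subset\Delta.\tag{5.1.2}$$

Both $p$ and $\bar p$ are polynomials of degree less than $m$, and by (5.1.2) neither is zero. The difference $s_a-s_{a+w}$ takes at most three values. One of them, say $d$, is taken at least $m$ times, so $\bar p(a+1)=-e^{2Jd}p(a)$ identically. Then $s_a-s_{a+w}=d$ except at the zeros of $p$. For some $a$ we therefore have $s_a-s_{a+w}=s_{a+w}-s_{a+2w}=d$, which forces $d=0$. Hence $\bar p(y)=-p(y-1)$.

If the bottom is free, use $\mathbf 1^{\mathsf T}X=\mathbf 1^{\mathsf T}$ and $\mathbf 1^{\mathsf T}Z'=(\tanh J)\mathbf 1^{\mathsf T}Z$. The choice $F=\{a,a+w\}$ gives $\bar p(y)=-p(y-2)$.

The same arguments at the top give $\bar p(y)=-p(y-2n-3)$ for a fixed side and $\bar p(y)=-p(y-2n-2)$ for a free side. In every case the polynomial $p$ is periodic. So $p=c$ and $\bar p=-c$ for a constant $c\ne0$.

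Now $\mathcal I_w$ satisfies the conditions too. On a free side it does so term by term. On a fixed side, (5.1.2) or its analog at the top now gives $s_a=s_{a+w}$ whenever $[a+1,a+w]\subset\Delta$, which is exactly what is needed. So $Q-c\mathcal I_w$ satisfies the conditions and is zero or has smaller width. □

**5.1.3. PROPOSITION.** *For every $h$, we have $Q=0$.*

PROOF. For $h\neq0$ this is Corollary 4.1.7. Let $h=0$, and let $\rho_1$ and $\rho_2$ be the reflections $v\mapsto2v_0-v$ and $t\mapsto2t_0-t$. For $f$ local at $o$, the matrix $\Theta_{t_0}(f\circ\rho_1)$ is the mirror image of $\Theta_{t_0}f$. Also,

$$\Theta_{t_0}(f\circ\rho_2)=\big(D^{-1}(\Theta_{t_0}f)D\big)^{\mathsf T}.$$

For a function of one row this follows from $D^{-1}TD=T^{\mathsf T}$. It extends to products because both sides reverse the order of the rows.

By (3.2.4) and Lemma 5.1.1, $\Theta_{t_0}f_o=\sum_wc_w[Z_{v_0},\mathcal I_w]$. This matrix is odd under mirror reflection, symmetric, and commutes with $D$. By Lemma 3.1.1(iv),

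$$f_o\circ\rho_1+f_o\quad\text{and}\quad f_o\circ\rho_2-f_o\quad\text{are null}.$$

Now repeat the whole argument with columns in place of rows, using the left and right sides. The function $f_o$ is unchanged, and the two reflections exchange roles. So $f_o\circ\rho_2+f_o$ is null as well.

Hence $f_o$ is null, and $\sum_wc_w[Z_{v_0},\mathcal I_w]=0$. These commutators are nonzero and consist of strings of different widths. So all $c_w$ vanish. □

**5.2. Correction of the currents.**

PROOF OF PROPOSITION 2.2.3. Start from (3.2.1), and let $(v,t)$ be in the bulk. The full sum $\sum_{v'}\Theta_tj^2_{v',t}$ equals $Q_t^\Lambda$. By Proposition 5.1.3, it contains strings only near the two ends of the row. The partial sum over $v'\le v$ therefore consists of a scalar, a part near the left end that is independent of $v$, and a bounded matrix $O_{v,t}$ acting near $v$. Consequently $\Theta_tj^2_{v,t}-O_{v,t}+O_{v-1,t}$ is scalar.

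By Lemma 3.1.1(v), choose a local function $g_{v,t}$ of mean zero such that $\Theta_tg_{v,t}-O_{v,t}$ is scalar. Set $g_{v,t}=0$ outside the bulk. Replace the currents by

$$\hat\jmath^1_{v,t}=j^1_{v,t}+g_{v,t}-g_{v,t-1},\qquad \hat\jmath^2_{v,t}=j^2_{v,t}-g_{v,t}+g_{v-1,t}.$$

These still satisfy (3.2.1).

If $\Theta_tf$ is a scalar, that scalar is $\pi(f)$, by Lemma 3.1.1(ii). Hence $\Theta_t\hat\jmath^2_{v,t}=0$ in the bulk. Since $\Theta_t\phi_{(v,t)}=0$, it follows that $\Theta_t\hat\jmath^1_{v,t}$ does not depend on $v$ in the bulk. This matrix acts near each of two distant sites, so it is scalar, hence zero. Lemma 3.1.1(iv) completes the proof. □

## 6. Spectral estimates

**6.1. Relaxation, variances and hitting times.** Assume now that

$$\mathcal E(f):=-\langle f,Lf\rangle\ge\varepsilon\mathcal D(f)\qquad\text{for all }f.\tag{6.1.1}$$

This holds if every single spin flip has rate at least $\varepsilon$. Let $K$ be the constant of Theorem 2.2.1. The gap $\tilde C$ of $\tilde L$ lies between $\varepsilon C_0$ and $KC_0$.

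Define $t_{\rm rel}$ as the first time at which the transition operator has norm at most $1/e$ on functions of mean zero. For such a function $f$, the asymptotic variance is $v_L(f)=2\langle f,(-L)^{-1}f\rangle$. Let $m_L(\Omega_*)$ be the mean hitting time of a nonempty set $\Omega_*\subset\Omega$, starting from $\pi$.

**6.1.2. THEOREM.** *Let $L\in\mathscr L_r$ satisfy (6.1.1). Then*

$$\frac{\varepsilon}{2K^2C_0}\le t_{\rm rel}\le\frac1{\varepsilon C_0}.$$

*The same bounds hold for a time nonhomogeneous process whose generator is a piecewise continuous family of such operators, with the same $\pi$. Furthermore,*

$$\varepsilon K^{-2}v_{L_0}\le v_L\le\varepsilon^{-1}v_{L_0},\qquad \varepsilon K^{-2}m_{L_0}\le m_L\le\varepsilon^{-1}m_{L_0}.$$

PROOF. Let $\dot g_s=L(s)^*g_s$, with $g_0$ of mean zero and norm one. Then $\frac d{ds}\|g_s\|^2\le-2\varepsilon\mathcal D(g_s)$. This gives the upper bound on $t_{\rm rel}$, and also $\int_0^\infty\mathcal D(g_s)\,ds\le1/(2\varepsilon)$. Choose $g_0$ with $\mathcal D(g_0)=C_0$. By (1.1),

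$$1-\langle g_0,g_t\rangle\le KC_0^{1/2}\int_0^t\mathcal D(g_s)^{1/2}ds\le K\Big(\frac{C_0t}{2\varepsilon}\Big)^{1/2}.$$

At $t=t_{\rm rel}$ the left side is at least $1-1/e$, which gives the lower bound.

Next let $g=(-L)^{-1}f$ and $a=\langle f,g\rangle$. Let $b=\langle f,(-L_0)^{-1}f\rangle=\sup_\varphi\langle\varphi,f\rangle^2/\mathcal D(\varphi)$. Then

$$a\ge\varepsilon\mathcal D(g),\qquad b\le K^2\mathcal D(g),\qquad a^2\le b\,\mathcal D(g).$$

Hence $\varepsilon K^{-2}b\le a\le b/\varepsilon$. For hitting times, repeat this on the functions that vanish on $\Omega_*$, with $f$ the indicator of the complement. □

At the critical point $J_c=\frac12\log(1+\sqrt2)$, $h=0$, with any fixed boundary condition, Lubetzky and Sly (2012) proved $1/C_0\ge cn^{7/4}$. By the theorem, $t_{\rm rel}\ge c(r,\varepsilon)n^{7/4}$ for every $L\in\mathscr L_r$ satisfying (6.1.1).

**6.2. The true spectral gap.** For $\theta\in[-1,1]$, the generator $L^\theta=\tilde L+\theta(L-\tilde L)$ is a convex combination of $L$ and $L^*$. Let $C(\theta)$ be the least real part of an eigenvalue of $-L^\theta$ on functions of mean zero. We have $C(\theta)\ge\tilde C$ [Deuschel and Mazza (1994), Lemma 2.1.4].

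**6.2.1. THEOREM.** *Let $L\in\mathscr L_r$ satisfy (6.1.1). There is $K'=K'(K/\varepsilon)$ such that*

$$\operatorname{Leb}\{\theta\in[-1,1]:C(\theta)>s\tilde C\}\le K'e^{-s/K'},\qquad s>0.$$

*Consequently, for any sequence of such dynamics indexed by $n$, and almost every $\theta$, we have $\tilde C\le C(\theta)\le2K'\tilde C\log n$ for all large $n$.*

PROOF. By (1.1) and (6.1.1), $|\langle f,(L-\tilde L)f\rangle|\le(K/\varepsilon)\langle f,-\tilde Lf\rangle$ for complex $f$. So $C(\theta)>0$ on the strip $|\operatorname{Im}\theta|<\varepsilon/K$.

The function $-C(\theta)$ is the logarithm of the spectral radius of $e^{L^\theta}$ on functions of mean zero. It is subharmonic by Vesentini's theorem. For this and the Riesz decomposition below, see Ransford (1995).

Map the strip to the unit disk by $z=\tanh(\pi K\theta/4\varepsilon)$. Then $[-1,1]$ becomes $[-\rho,\rho]$ with $\rho<1$. The ratio $C/\tilde C$ becomes a positive superharmonic function $F$ with $F(0)=1$. Put $\rho'=(1+\rho)/2$. The Riesz decomposition gives

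$$F(z)\le F_1(z)+\int_{|\zeta|\le\rho'}\log\frac2{|z-\zeta|}\,\mu(d\zeta).$$

Here $F_1\ge0$ is harmonic in $|z|<\rho'$ with $F_1(0)\le1$, and $\mu$ has mass at most $m_0=1/\log(1/\rho')$. Harnack's inequality bounds $F_1$ on $[-\rho,\rho]$. Jensen's inequality and the integrability of $|z-\zeta|^{-1/2}$ then bound $\int_{-\rho}^{\rho}e^{F/(2m_0)}dz$. Markov's inequality and the Borel–Cantelli lemma finish the proof. □

## 7. An example

**7.1. The critical torus.** Let $\pi$ be the Ising measure on $(\mathbb Z/n\mathbb Z)^2$ with $J=J_c$ and $h=0$. Let $L$ flip the spin at $x$ at rate

$$c_x=\tfrac12e^{-4J}\sum_\pm\exp\big(-2J\sigma_x(\sigma_{x+e_2}+\sigma_{x\pm e_1})\big)\in[e^{-8J},1].\tag{7.1.1}$$

Each summand is a rate of Künsch (1984). Its adjoint rate has $x-e_2$ and $x\mp e_1$ in place of $x+e_2$ and $x\pm e_1$. Expanding the exponentials shows that the two rates have the same sum over $x$. Thus $\pi L=0$.

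**7.1.2. THEOREM.** *There is $c>0$ such that, for all large $n$, some nonzero $f$ of mean zero satisfies $v_{L_0}(f)\ge cn^{1/20}v_L(f)$. In particular, (1.1) fails on the critical torus.*

We use three known facts [McCoy and Wu (1973), Duminil-Copin, Hongler and Nolin (2011)]. The critical Gibbs measure $\mu$ on $\mathbb Z^2$ is unique. It satisfies $\mu(\sigma_0\sigma_x)\asymp|x|^{-1/4}$. The magnetization at the center of a square of side $n$ with plus boundary condition is $O(n^{-1/8})$.

PROOF. First work in an infinite vertical strip with free sides. Conjugate all matrices by $D^{1/2}$, and normalize $T=D^{1/2}UD^{1/2}$ to have top eigenvalue 1, with unit eigenvector $\varphi_0$. The mean of a local function $f$ is then $\varphi_0^{\mathsf T}(\Theta_0f)\varphi_0$.

By Kaufman (1949) and Abraham (1971), $T=\exp(-\sum_i\nu_ia_i^*a_i)$, where $\nu_i>0$ and the $a_i$ are canonical annihilation operators, linear in the $\psi_v$ and $\chi_v$. Put $H=\sum_i(\sinh\nu_i)a_i^*a_i$. Then $H$ commutes with $T$, $H\varphi_0=0$, and $H\ge-\log T\ge1-T$.

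On the fermions, $[H,\cdot]=\frac12(T^{-1}(\cdot)T-T(\cdot)T^{-1})$. By (4.2.1), away from the ends this equals

$$\gamma(\cosh^2J\ \mathsf x+\sinh^2J\ \mathsf{zxz})-(\cosh2J)\,\mathsf z.$$

Hence, up to a constant and terms at the ends, $H$ is a local Hamiltonian of the kind found by Suzuki (1971):

$$H=-\frac\gamma2\sum_vG_v-\frac{\cosh2J}2\sum_vZ_vZ_{v+1},\qquad G_v=(\cosh^2J-\sinh^2J\,Z_{v-1}Z_{v+1})X_v.$$

Multiplying $u(\xi,\eta)$ by $e^{-2J\xi\eta}$ turns $u$ into $Xu$. So, for $x=(v,0)$, the function $\sigma_x\exp(-2J\sigma_x(\sigma_{x+e_2}+\sigma_{x\pm e_1}))$ corresponds to the matrix $Z_ve^{\pm JZ_v(Z_{v-1}-Z_{v+1})}X_v$. Since $L\sigma_x=-2\sigma_xc_x$,

$$\Theta_0(L\sigma_x)=-2e^{-4J}Z_vG_v=c_1[Z_v,H],\qquad c_1=2e^{-4J}/\gamma>0.$$

Let $F_t=\sum_{v=1}^\ell\sigma_{(v,t)}$ and $\varphi=\sum_{v=1}^\ell Z_v\varphi_0$. For $t\ge1$, the mean of $F_t\,LF_0$ is

$$c_1\varphi^{\mathsf T}HT^t\varphi\ge c_1\varphi^{\mathsf T}(T^t-T^{t+1})\varphi.$$

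Letting the strip widen gives

$$\mu(F_t\,LF_0)\ge c_1\big(\mu(F_0F_t)-\mu(F_0F_{t+1})\big).$$

Take $f=\sum_{t=1}^{N\ell}F_t$ and $g=\sum_{s=0}^{\ell-1}F_{-s}$, with $N$ a large constant. The sum over $t$ telescopes, and the two-point estimate gives $\mu(f\,Lg)\ge c\ell^{11/4}$.

The function $f\,Lg$ is bounded by $K\ell^4$ and depends on $K\ell^2$ spins. By monotone coupling, its means under $\pi$ and $\mu$ differ by at most $K\ell^6n^{-1/8}$. For $\ell=\lfloor n^{1/30}\rfloor$ this is $O(\ell^{9/4})$. So $\langle f,Lg\rangle\ge c\ell^{11/4}$ on the torus.

On the other hand, $\mathcal E(f)$ and $\mathcal E(g)$ are at most $K\ell^2$. Also $\langle f,\tilde Lg\rangle=0$, because $f$ and $g$ depend on disjoint sets of spins. Hence the antisymmetric operator

$$S=(-\tilde L)^{-1/2}(L-\tilde L)(-\tilde L)^{-1/2}$$

has norm at least $c\ell^{3/4}$. The symmetric part of $(1-S)^{-1}$ is $(1+S^*S)^{-1}$, so

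$$\sup_f\frac{v_{\tilde L}(f)}{v_L(f)}=1+\|S\|^2\ge c\ell^{3/2}.$$

Finally, $v_{\tilde L}\asymp v_{L_0}$, since the two Dirichlet forms are comparable. □

## APPENDIX

**A.1. Proof of the sector bound.** An operator *updates $A$* if it commutes with multiplication by functions of the spins outside $A$.

**A.1.1. LEMMA.** *Let $A_0\subset\dots\subset A_m=A_{m+1}$. For $0\le l\le m$, let $N_l$ update $A_l$, with $N_l1=0$ and $\|N_l\|+\|N_l^*1\|_\infty\le\delta_l$. If $\sum_lN_l^*1=0$, then*

$$\Big|\Big\langle f,\sum_lN_lg\Big\rangle\Big|\le\sum_l\Big(\sum_{i\ge l}\delta_i\Big)\|f-E_{A_{l+1}}f\|\,\|g-E_{A_{l+1}}g\|.$$

PROOF. Write $E_l=E_{A_l}$. We have $N_lE_l=0$ and $E_lN_l^*1=0$. Also,

$$\langle f,N_lg\rangle=\langle f-E_lf,N_l(g-E_lg)\rangle+\langle(E_lf)N_l^*1,g\rangle.$$

Put $s_l=\sum_{i\le l}N_i^*1=-\sum_{i>l}N_i^*1$, so that $E_ls_l=0$. Summation by parts turns the sum of the last terms into $\sum_l\langle(E_lf-E_{l+1}f)s_l,\,g-E_lg\rangle$. Now apply the Cauchy–Schwarz inequality. □

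The next two estimates are standard; compare Berger, Kenyon, Mossel and Peres (2005) and van den Berg (1993).

**A.1.2. LEMMA.** *Let $A$ be the collar of sites within a fixed distance of the sides, and let $K$ depend on this distance as well.*

(i) *If $A'\subset A$, or if $A'$ has bounded size, then $\|f-E_{A'}f\|^2\le K|A'|\sum_{x\in A'}\|f-E_{\{x\}}f\|^2$.*

(ii) *If $j$ is local at $x\in A$ and $A\cap B(x,l)\subset A'\subset A$, then $\|E_{A'}j-E_Aj\|_\infty\le Ke^{-l/K}$.*

PROOF. (i) Order $A'$ so that at most $K$ bonds join any initial segment to the rest of $A'$. For the collar, go once around it. Condition on the spins outside $A'$ and take two independent samples. Exchanging them on an initial segment changes their joint probability by a factor of at most $K$. So each hybrid configuration has density at most $K$. Write the difference of the two values of $f$ as a sum of single site increments along the hybrids, and apply Cauchy–Schwarz.

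(ii) We may take $A'=A\cap B(x,l)$ and $l\le n$. Take independent samples in $A'$ under two conditions that agree outside $A$. On either side of the support of $j$, the set $A'$ contains at least $l/K-K$ disjoint cross sections of the collar. Given all other spins, the samples agree on any one cross section with probability at least $1/K$. So they agree on a cross section on each side, except with probability $Ke^{-l/K}$. On that event, exchanging the samples between the nearest two such cross sections is a measure preserving involution. It exchanges the two values of $j$. □

PROOF OF THEOREM 2.2.1. For bounded $n$, apply Lemma A.1.1 with the single operator $N_0=L$ and $A_0=\Lambda$, followed by Lemma A.1.2(i).

Otherwise take the currents of Proposition 2.2.3. Write $B^l_{xy}=B(x,l)\cup B(y,l)$. Choose a constant $\ell\ge r$ such that $E_{B^\ell_{xy}}j_{xy}=0$ on all bulk bonds. Choose the collar $A$ to contain $B(x,\ell+1)$ for every endpoint $x$ of any other bond.

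For a bulk bond, set $M_{xy}g=E_{B_{xy}^\ell}(j_{xy}g)$. For any other bond, let $E^{(l)}=E_{A\cap B^l_{xy}}$, let $E^{(-1)}$ be the identity, and set

$$M_{xy}g=\sum_{l=0}^nE^{(l)}\big((E^{(l-1)}j_{xy}-E^{(l)}j_{xy})\,g\big).$$

Each term annihilates constants. By Lemma A.1.2(ii), the function multiplying $g$ in the $l$th term is bounded by $Ke^{-l/K}$. We have $M_{xy}^*1=j_{xy}$ in the first case and $M_{xy}^*1=j_{xy}-E_Aj_{xy}$ in the second.

Put $\hat L_x=L_x-\sum_{y\sim x}M_{xy}$. Since $M_{xy}=-M_{yx}$, we have $L=\sum_x\hat L_x$. If all bonds at $x$ are bulk bonds, then $\hat L_x^*1=\phi_x-\sum_yj_{xy}=0$. Otherwise,

$$\hat L_x^*1=\sum_yE_Aj_{xy}=E_A\phi_x=0.$$

Apply Lemma A.1.1 to $\hat L_x$. In the first case use the single set $B(x,\ell+1)$. In the second use the sets $A\cap B(x,l+\ell+1)$. With Lemma A.1.2(i), this gives

$$|\langle f,\hat L_xg\rangle|\le K\sum_{l\ge0}e^{-l/K}\,\mathcal D_{x,l}(f)^{1/2}\,\mathcal D_{x,l}(g)^{1/2},$$

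where $\mathcal D_{x,l}$ is the part of $\mathcal D$ coming from $B(x,l+\ell+2)$. Each site lies in at most $K(l+1)^2$ of these squares. Summing over $x$ with the Cauchy–Schwarz inequality proves (1.1). □
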